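# The approximation threshold of lecture-hall assignment with identical halls on a fixed campus plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Raviv (2026) introduced the problem of assigning timetabled lectures to halls so as to minimize student walking, and derived its hardness from the quadratic assignment problem (QAP). We ask whether it is harder than the QAP *on the same campus*. We consider identical halls, lectures held in common time blocks, and a fixed plan of two or more buildings. Building $i$ holds a share $p_i$ of the halls, a change of hall within it costs $D_{ii}=1$, and a walk to another building $j$ costs $D_{ij}>1$. We prove that, unless P = NP, the approximation threshold on every such plan is exactly the mean distance $\mu=\sum_{i,j}p_ip_jD_{ij}$. This threshold is approached by an algorithm that ignores the map. In contrast, we give polynomial-time algorithms with ratios strictly below $\mu$ for the QAP on the same plan and for timetables with any fixed number of blocks. On two equal buildings at distance $\Delta$, the threshold is $(\Delta+1)/2$, whereas the QAP admits ratio $O(\sqrt\Delta)$. The hardness proof uses a timetable, built from box splines, in which the reuse of halls alone enforces a system of linear equations to any prescribed accuracy.

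**Keywords:** lecture-hall assignment, quadratic assignment problem, approximation resistance, Label Cover, box splines, semidefinite programming

## 1. Introduction and background

Once a timetable is fixed, a planner has two ways to reduce walking. Consecutive lectures with a large common audience can share a hall, and the students who must still move can be sent somewhere nearby. With identical halls, the first task is a matching problem and needs no map. The second is what makes the lecture-hall assignment problem of Raviv (2026) quadratic.

Raviv's hardness proof encodes a QAP instance in two consecutive time blocks. It does not reveal whether a longer timetable adds any difficulty of its own. Since both problems are inapproximable for unrestricted distances, we compare them with the campus held fixed. Three lines of earlier work bear on this comparison.

The first concerns the approximability of the QAP. Unless P = NP, it has no constant-factor approximation (Sahni and Gonzalez, 1976), even for metric distances (Queyranne, 1986). On two equal buildings it is Minimum Bisection with a constant added to the objective. Minimum Bisection admits a logarithmic ratio (Räcke, 2008), and Bonnet (2026) recently showed that every constant ratio is NP-hard. Raghavendra and Tan (2012) proved that a bisection cutting a small fraction of the edges can be found whenever one cutting a sufficiently small fraction exists.

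The second concerns assignments that change over time. Examples are classroom assignment (Carter and Tovey, 1992), gate assignment (Mangoubi and Mathaisel, 1985), and dynamic plant layout (Rosenblatt, 1986). For dynamic linear arrangement with a common price of movement, Janfaza and Qaempanah (2026) obtain a ratio that is independent of the number of periods and nearly matches their static ratio. In a timetable, the price of a move depends on the shared enrollment and may be zero. Our reduction exploits this difference.

The third concerns *approximation resistance*, the hardness of beating a random solution (Håstad, 2001). Unconstrained problems with pairwise interactions over a fixed domain are not resistant (Håstad, 2008). A cardinality constraint can make such problems harder (Austrin and Stanković, 2019), but Max-Cut still has a nontrivial approximation under a constant number of cardinality constraints on disjoint sets (Makarychev et al., 2025). A timetable imposes one cardinality constraint for each building and block.

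**Research gap and contribution.** To our knowledge, no earlier result separates the lecture-hall problem from the QAP or determines its approximability on a given arrangement of buildings. We do both for identical halls and common blocks, on every plan with a common within-building distance that is smaller than all between-building distances. The threshold equals the mean distance. The QAP on the same plan admits a smaller ratio, so this lower bound cannot be inherited from it. The main new ingredient is Lemma 3, which restricts the sequences of lectures that any one hall can host. The algorithm that attains the threshold is elementary, and we claim no novelty for it.

## 2. Problem statement and complexity

We use the following special case of the model of Raviv (2026).

**Plan.** A plan consists of $b\ge2$ buildings, positive rational shares $p=(p_1,\dots,p_b)$ summing to one, and a rational matrix $D$ with $D_{ii}=1$ and $D_{ij}>1$ for $i\ne j$. Neither symmetry nor the triangle inequality is required. Its *mean distance* is $\mu=p^\top Dp>1$.

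**Halls ($H$).** A campus with this plan has $n$ halls, of which $p_in$ are in building $i$. We set $d_{h,h}=0$, and $d_{h,h'}=D_{ij}$ for distinct halls $h,h'$ in buildings $i,j$. The plan is fixed, while $n$ is part of the input. Every hall is compatible with every lecture, and there are no assignment penalties.

**Lectures ($L$).** There are $T$ consecutive blocks, each with at most $n$ lectures. By adding empty lectures we assume that each block has exactly $n$. *Break* $t$ lies between blocks $t$ and $t+1$.

**Successor pairs ($A$).** Each pair $(l,l')\in A$ spans one break and has a nonnegative integer weight $c_{l,l'}$, its shared enrollment.

An assignment $a$ maps the lectures of each block bijectively to $H$. Its cost is $\sum_{(l,l')\in A}c_{l,l'}\,d_{a(l),a(l')}$, and OPT is the minimum cost. The *approximation threshold* is the infimum of the ratios achievable in deterministic polynomial time.

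**Theorem 1.** *Fix a plan with mean distance $\mu$.*

*(a) For every $\varepsilon>0$, it is NP-hard to approximate the problem within $\mu-\varepsilon$, even with polynomially bounded weights.*

*(b) For every $\varepsilon>0$, the problem has a polynomial-time $(\mu+\varepsilon)$-approximation.*

*(c) For every fixed $T$ there is $\zeta>0$ such that instances with at most $T$ blocks have a polynomial-time $(\mu-\zeta)$-approximation. A constant ratio below $\mu$ is also achievable for the QAP with nonnegative flows on campuses with this plan.*

This section proves (a), and Section 3 proves (b) and (c). Part (a) follows from a statement that does not involve distances. In it, each successor pair is designated either a *tie* or a *probe*. An assignment *respects the ties* if it gives both lectures of every tie the same hall.

**Proposition 2.** *Fix an integer $q\ge2$ and $\varepsilon\in(0,1)$. A 3-CNF formula can be transformed in polynomial time into a timetable with ties and probes, with $n\ge1/\varepsilon$ divisible by $q$, such that the following hold.*

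1. *In every tie-respecting assignment, every probe joins two different halls.*
2. *Suppose the formula is satisfiable, and split $H$ arbitrarily into $q$ equal classes. Then in some tie-respecting assignment, each class contains both ends of exactly a fraction $1/q$ of the probes.*
3. *Suppose the formula is unsatisfiable. Then for every tie-respecting assignment and all $S,S'\subseteq H$, the fraction of probes leading from $S$ to $S'$ is within $\varepsilon$ of $|S||S'|/n^2$.*

### 2.1. A network with nearly additive walks

Fix $q,R\ge2$, write $[q]=\{1,\dots,q\}$, and call the elements of $\Omega=[q]^R$ *words*. A function on $\Omega$ is *additive* if it has the form $u\mapsto\sum_r f_r(u_r)$. Let $\mathcal A$ be the orthogonal projection of $\mathbb R^\Omega$ onto the additive functions.

**Lemma 3.** *There are a constant $C_0$ and a finite directed multigraph $\Gamma$ with arc set $E$, in which each arc $e$ carries a word $u(e)$, with the following properties.*

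*(i) Every word is carried by the same number $m\ge1$ of arcs.*

*(ii) For each $r\in[R]$ there is a permutation $\omega_r$ of $E$ with $\operatorname{tail}(\omega_re)=\operatorname{head}(e)$ and $u(\omega_re)_r=u(e)_r$ for all $e$.*

*(iii) For any directed walk, of any length, let $N(u)$ count its steps that carry the word $u$. Then $\|N-\mathcal AN\|_\infty\le C_0$.*

Confining lattice walks near a subspace is the idea behind cut-and-project tilings (de Bruijn, 1981). To balance the network exactly, we use the differentiation identity for box splines (de Boor et al., 1993), derived below as (1).

*Proof.* The matrix $\mathcal A$ is rational. Choose an integer $k\ge1$ such that all vectors $\xi_u=k(I-\mathcal A)\mathbf 1_u$ lie in $\mathbb Z^\Omega$. The indicator of $\{u:u_r=j\}$ is additive, so
$$\sum_{u:\,u_r=j}\xi_u=0\qquad\forall r\in[R],\ j\in[q].$$

Define $\psi(x)=\prod_{u}\cos^2(\pi x_u/2)$ on $[-1,1]^\Omega$ and $\psi=0$ elsewhere. This function is nonnegative and continuously differentiable, and its integer translates sum to one. For independent uniform variables $s_v\in[0,1]$, $v\in\Omega$, put
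$$w_u(x)=\mathbb E\,\psi\Big(x-\sum_{v\ne u}s_v\xi_v\Big),\qquad B(x)=\mathbb E\,\psi\Big(x-\sum_{v}s_v\xi_v\Big).$$
For every $u$ we have $B(x)=\int_0^1w_u(x-s\xi_u)\,ds$, and therefore
$$\xi_u\cdot\nabla B(x)=w_u(x)-w_u(x-\xi_u).\tag{1}$$
Summing (1) over the words with $u_r=j$, and using the partition of unity, gives
$$\sum_{u:\,u_r=j}w_u(x)=\sum_{u:\,u_r=j}w_u(x-\xi_u),\qquad \sum_{x\in\mathbb Z^\Omega}w_u(x)=1.\tag{2}$$

Only finitely many values $w_u(x)$ with $x\in\mathbb Z^\Omega$ are nonzero. Treat these as unknowns and fix the others at zero. At lattice points, (2) is then a finite linear system with integer coefficients and a nonnegative real solution. It therefore has a nonnegative rational solution, which we again denote by $w$. Let $m$ be a common denominator.

Place $mw_u(x)$ arcs with word $u$ from $x$ to $x+\xi_u$, and discard isolated nodes. The second equation in (2) gives (i). By the first, each node has equally many entering and leaving arcs with $u_r=j$. Matching these arcs gives (ii). Finally, a walk from $x$ to $x'$ satisfies $k(I-\mathcal A)N=x'-x$. Since there are finitely many nodes, (iii) follows. ∎

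### 2.2. The reduction

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a simple bipartite graph with sides $V,V'$ and a map $\pi_{vv'}:[R]\to[R]$ on each edge. A labeling $\ell:V\cup V'\to[R]$ satisfies the edge if $\pi_{vv'}(\ell(v))=\ell(v')$. For every $\eta>0$ there are $R\ge2$ and a polynomial-time reduction from 3-SAT with the following gap. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than a fraction $\eta$ of the edges.

Indexing positions by words is the long code of Bellare et al. (1998), and the randomized decoding below follows the pattern of Håstad (2001).

*Proof of Proposition 2.* Take $\eta=(\varepsilon/3)^2$, the corresponding $R$, and the network of Lemma 3. Choose an integer $K$ with $\delta:=q^RC_0/K\le\varepsilon/3$. All of these objects are constants. Let $P$ be the least prime that is at least $\max\{|V|+|V'|,\,3/\varepsilon\}$, and identify $V\cup V'$ with a subset of $\mathbb F_P$.

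*Construction.* Every block has $n=P|E|$ lectures, named $(i,e)$ with $i\in\mathbb F_P$ and $e\in E$. The lectures with first index $i$ form *group* $i$. At every break, each lecture is tied to the lecture with the same name in the next block, except as stated below.

The timetable has one *stage* for each of the $P(P-1)$ invertible affine maps $\iota$ of $\mathbb F_P$. In that stage, group $\iota(v)$ represents vertex $v$. A stage begins with $P$ *reset* breaks, one for each group, at which the ties of that group are omitted. It continues with $K$ rounds, each consisting of the following breaks.

- One *probe* break. For each edge $vv'$ and all arcs $e,e'$ with $u(e)=u(e')\circ\pi_{vv'}$, we add a probe from $(\iota(v),e)$ to $(\iota(v'),e')$. Here $(z\circ\pi)_r=z_{\pi(r)}$.
- One *shuffle* break for each $v\in V$ and each node $x$ of $\Gamma$. We omit the ties of the lectures $(\iota(v),e)$ with $\operatorname{head}(e)=x$.
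- One *advance* break. For each $v\in V$ and $e\in E$, we tie $(\iota(v),e)$ to $(\iota(v),\omega_1e)$ instead of to its namesake.

The construction has polynomial size, and $n=Pmq^R$ is divisible by $q$.

All halls are occupied in every block. A tie-respecting assignment can therefore do exactly one thing at a reset or a shuffle: permute the halls of the untied lectures. These lectures belong to a single group, so each group $i$ keeps a fixed set $H_i$ of halls throughout. Probes join different groups, which proves statement 1.

During the rounds of a stage, the groups representing $V'$ do not change their arrangement. In a group representing a vertex of $V$, one round passes the hall of each arc $e$ to an arc $\omega e$, where $\omega$ is a permutation with $\operatorname{tail}(\omega e)=\operatorname{head}(e)$. Every such $\omega$ can occur, because $\omega_1^{-1}\omega$ preserves heads and can be carried out by the shuffles.

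*Satisfiable formulas.* Let $\ell$ satisfy every edge. Give each group $|E|/q$ halls of each class. At the resets, for each $v\in V\cup V'$, place $(\iota(v),e)$ in a hall of class $u(e)_{\ell(v)}$. This is possible by (i). For $v\in V$, use the permutation $\omega_{\ell(v)}$ in every round. By (ii), the rule that determines the classes then holds at every probe break.

Consider a probe for the edge $vv'$ whose second arc carries the word $z$. Its ends lie in classes $(z\circ\pi_{vv'})_{\ell(v)}$ and $z_{\ell(v')}$, which are equal. By (i), $z$ is uniformly distributed over these probes. This proves statement 2.

*Unsatisfiable formulas.* Fix a tie-respecting assignment, sets $S,S'$, and a stage $\iota$. For $v\in V$ and $u\in\Omega$, consider the $mK$ lectures of group $\iota(v)$ that have word $u$ and immediately precede a probe break of this stage. Let $f_v(u)$ be the fraction of them placed in $S$. For $v'\in V'$, let $g_{v'}(z)$ be the fraction of the $m$ lectures of group $\iota(v')$ with word $z$ that are placed in $S'$. This fraction is the same throughout the rounds.

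The fraction of the probes of this stage that lead from $S$ to $S'$ is thus
$$F_\iota=\mathbb E_{vv'}\,\mathbb E_z\big[f_v(z\circ\pi_{vv'})\,g_{v'}(z)\big],$$
with the edge and the word uniform. The means of the two functions over $\Omega$ are
$$\bar f_v=\frac{|S\cap H_{\iota(v)}|}{|E|},\qquad \bar g_{v'}=\frac{|S'\cap H_{\iota(v')}|}{|E|}.$$

The arcs that a hall $h\in H_{\iota(v)}$ occupies at the $K$ probe breaks form a walk in $\Gamma$. If $N_h$ counts its words, then $f_v=(mK)^{-1}\sum_{h\in S\cap H_{\iota(v)}}N_h$. The sum has at most $mq^R$ terms, so (iii) gives
$$\|f_v-\mathcal Af_v\|_\infty\le\delta.\tag{3}$$

Write
$$\mathcal Af_v(u)=\bar f_v+\sum_r\alpha_{v,r}(u_r),\qquad \mathcal Ag_{v'}(z)=\bar g_{v'}+\sum_r\beta_{v',r}(z_r),$$
where all $\alpha_{v,r}$ and $\beta_{v',r}$ have mean zero on $[q]$. Inner products and 2-norms refer to the uniform probability measure.

The difference between the maximum and the minimum of an additive function is the sum of these differences for its terms. By (3), this gives $\sum_r\|\alpha_{v,r}\|_\infty\le1+2\delta\le2$. Bessel's inequality gives $\sum_r\|\beta_{v',r}\|_2^2\le\operatorname{Var}g_{v'}\le1/4$. Hence the numbers
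$$\lambda_v(r)=\tfrac12\|\alpha_{v,r}\|_\infty,\qquad \lambda_{v'}(r)=4\|\beta_{v',r}\|_2^2$$
sum to at most one at each vertex. Label the vertices independently with these probabilities, placing any remaining probability arbitrarily. No labeling satisfies more than a fraction $\eta$ of the edges, so
$$\mathbb E_{vv'}\sum_r\lambda_v(r)\,\lambda_{v'}(\pi_{vv'}(r))\le\eta.$$
By (3) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\big|F_\iota-\mathbb E_{vv'}\bar f_v\bar g_{v'}\big|
&\le\delta+\mathbb E_{vv'}\sum_r\big|\langle\alpha_{v,r},\beta_{v',\pi_{vv'}(r)}\rangle\big|\\
&\le\delta+\mathbb E_{vv'}\sum_r\lambda_v(r)\sqrt{\lambda_{v'}(\pi_{vv'}(r))}\ \le\ \delta+\sqrt\eta .
\end{aligned}
$$

It remains to average over the stages, which all have the same number of probes. For a fixed edge, $(\iota(v),\iota(v'))$ is uniform over ordered pairs of distinct groups. This distribution is within total variation distance $1/P$ of two independent uniform groups. The average of $\bar f_v\bar g_{v'}$ is therefore within $1/P$ of $|S||S'|/n^2$. The total error is at most $\delta+\sqrt\eta+1/P\le\varepsilon$, which proves statement 3. ∎

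### 2.3. Consequences for walking distance

*Proof of Theorem 1(a).* Apply Proposition 2 with $q$ a common denominator of the shares and with a small error $\varepsilon'$. Let $M$ be the number of probes. Give each probe weight 1 and each tie weight $\lceil\mu\rceil M$.

If the formula is satisfiable, choose the classes so that each lies in one building. Statements 1 and 2 give an assignment of cost $M$.

Suppose the formula is unsatisfiable. An assignment that breaks a tie costs at least $\mu M$. For any other assignment, apply statement 3 to each ordered pair of buildings. Together with statement 1, this shows that its cost is at least $(\mu-\varepsilon'\sum_{i,j}D_{ij})M$. For small $\varepsilon'$, this exceeds $(\mu-\varepsilon)M$. ∎

The same argument covers halls spread over a bounded site, provided that changing halls has a fixed overhead.

**Corollary 4.** *Fix a bounded region of the plane. For each $n$, let a layout of $n$ halls at rational points of the region be computable in time polynomial in $n$. Let the distance between distinct halls be 1 plus their Manhattan distance, and let $\bar d_n$ be its mean. Then ratio $\bar d_n$ is achievable in polynomial time. Unless P = NP, there is no $\varepsilon>0$ for which ratio $\bar d_n-\varepsilon$ is achievable for all large $n$.*

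*Proof.* The algorithm is Proposition 5 below. For hardness, split the region into $J$ cells of diameter at most $\eta$. Apply Proposition 2 with $q\ge J/\eta$ and error at most $\eta/J^2$, small enough that $n$ is as large as required. Give the $M$ probes weight 1 and the ties weight $\lceil\bar d_n\rceil M$.

Sort the halls by cell and cut the list into $q$ equal classes. At most $J\le\eta q$ classes meet more than one cell. A satisfiable formula therefore gives cost at most $(1+O(\eta))M$. For an unsatisfiable formula, statement 3 applied to all pairs of cells gives cost at least $(\bar d_n-O(\eta))M$. The implied constants and the bound on $\bar d_n$ depend only on the region, so a small $\eta$ gives the claim. ∎

For evenly spaced halls along a corridor of fixed length $\ell$, for example, $\bar d_n$ tends to $1+\ell/3$.

## 3. Models and algorithms

### 3.1. An algorithm that ignores the map

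At each break, compute a maximum-weight perfect matching between the two blocks, giving absent pairs weight zero. Call the matched pairs *links* and all other successor pairs *loose*. The links join the lectures into $n$ *tracks*, each with one lecture per block. Let $W$ be the total weight of the loose pairs.

**Proposition 5.** *Suppose that distances between distinct halls are at least 1 and have mean $\bar d$. Then $W\le\mathrm{OPT}$, and an assignment of cost at most $\bar dW$ can be found in polynomial time.*

*Proof.* In any assignment, the pairs that share a hall across a break form a matching. The pairs that change halls therefore have total weight at least $W$.

Now assign the tracks to halls by a uniformly random bijection. Links cost nothing, and each loose pair joins two different tracks. The expected cost is thus $\bar dW$. The method of conditional expectations makes the choice deterministic. ∎

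On a fixed plan, $\bar d=\mu+(\mu-1)/(n-1)$. For bounded $n$, dynamic programming over the $n!$ arrangements of each block solves the problem exactly. These two facts prove Theorem 1(b).

### 3.2. Using the map when the number of blocks is bounded

We improve on Proposition 5 by cutting some cheap links and biasing the random placement of the resulting pieces. The split into a linear and a quadratic gain follows Håstad (2008), and the truncated rounding follows Charikar and Wirth (2004). The additional work lies in choosing the links and meeting the capacities exactly in every block.

*Proof of Theorem 1(c).* Constants in $O(\cdot)$ depend only on the plan and $T$. At the end we choose a small $\gamma\in(0,1)$ and a large integer $C$. By dynamic programming, we may assume that $n$ exceeds any given constant.

Put $\sigma=\min_{i\ne j}D_{ij}-1$. If $\mathrm{OPT}\ge(1+\sigma\gamma)W$, Proposition 5 gives ratio $\bar d/(1+\sigma\gamma)$, which for large $n$ is below $\mu$ by a constant. We run that algorithm and the one below and return the cheapest assignment found.

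We may therefore assume that $\mathrm{OPT}<(1+\sigma\gamma)W$. Fix an optimal assignment for the analysis, and call a pair *crossing* if that assignment puts its ends in different buildings. Pairs of total weight at least $W$ change halls, and each unit of crossing weight costs at least $\sigma$ extra. The crossing pairs thus have total weight at most $\gamma W$.

*Step 1: breaks with few crossing links.* Call a break *quiet* if it has at most $2C$ crossing links. At any break, equally many crossing links leave and enter each building. The crossing links of a quiet break can therefore be rematched among themselves so that none crosses.

We enumerate the $n^{O(C)}$ choices of quiet breaks and rematchings, and analyze the correct choice. From now on, links, tracks and loose pairs refer to the new matchings. The loose weight $W'$ satisfies $W\le W'\le(1+\gamma)W$.

*Step 2: releasing links.* The *degree* of a track is the total weight of the loose pairs with an end on it. The degrees sum to $2W'\le4W$. For a link $e$, write $c_e$ for its weight and $\deg e$ for the degree of its track. Call $e$ *light* if $c_e\le\sqrt\gamma\deg e$.

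At each break $t$ that is not quiet, find greedily a largest set $Z_t$ of links with
$$\sum_{e\in Z_t}\big(c_e+\sqrt\gamma\deg e\big)\le2\gamma W.\tag{4}$$
*Release* the links of $Z_t$ and all light links of that break. The released links have total weight $O(\sqrt\gamma\,W)$.

Let $X_t$ be the set of crossing links of this break that are not light. It also satisfies (4), so $|X_t|\le|Z_t|$. Since the break has more than $2C$ crossing links, more than $C$ of its links are released. By (4), the tracks that meet any $X_t\cup Z_t$ have total degree $O(\sqrt\gamma\,W)$.

The unreleased links join the lectures into *segments*. Let $\mathcal Y$ be the space of arrays $y=(y_l)_{l\in L}$, with $y_l\in\mathbb R^b$, satisfying three conditions:

- the entries of each $y_l$ sum to zero;
- $y_l$ is constant along each segment;
- the vectors $y_l$ sum to zero over each block.

Define a linear form $\Lambda$ and a quadratic form $Q$ by
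$$\Phi(y)=\sum_{(l,l')\text{ loose}}c_{l,l'}\,(p+y_l)^\top D\,(p+y_{l'})=\mu W'+\Lambda(y)+Q(y).$$
Put $\theta=(\mu-1)/4$. We claim that, for small $\gamma$, some $y^\circ\in\mathcal Y$ satisfies
$$\|y^\circ\|_\infty\le2T,\qquad\Lambda(y^\circ)+Q(y^\circ)\le-2\theta W.\tag{5}$$

Let $p+y^*_l$ be the unit vector of the building of $l$ in the optimal assignment. Then $\Phi(y^*)\le W'+O(\gamma W)$. The array $y^*$ satisfies the conditions for $\mathcal Y$, except that it may jump across unreleased links of the sets $X_t$.

Fix injections $X_t\to Z_t$. For each link of $X_t$, take the jump of $y^*$ across it. Subtract this vector from all later lectures of its track, and add it to all lectures after break $t$ on the track of its image. This moves the jump to a released link and preserves the block sums. The resulting array $y^\circ$ lies in $\mathcal Y$.

Each track is modified at most twice per break, so $\|y^\circ\|_\infty\le2T$. The modified tracks have total degree $O(\sqrt\gamma\,W)$, so $\Phi(y^\circ)\le W'+O(\sqrt\gamma\,W)$. Since $W'\ge W$, this proves (5).

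*Step 3: finding a bias.* We compute $y\in\mathcal Y$ with
$$\|y\|_\infty\le p_{\min}/2,\qquad\Phi(y)\le\mu W'-\zeta_1W,\tag{6}$$
where $p_{\min}=\min_ip_i$ and $\zeta_1>0$ does not depend on $\gamma$ or $C$. By (5), one of the following two cases holds, and we try both.

Suppose that $\Lambda(y^\circ)\le-\theta W$. Minimize $\Lambda$ over $\{y\in\mathcal Y:\|y\|_\infty\le2T\}$ and scale the solution by $\tau>0$. The value of $\Lambda+Q$ is then at most $-\tau\theta W+O(\tau^2W)$. A small constant $\tau$ gives (6).

Suppose that $Q(y^\circ)\le-\theta W$. Use one coordinate for each segment and building, and let $\Pi$ be the orthogonal projection onto $\mathcal Y$. We first bound its absolute row sums.

View a segment covering blocks $s,\dots,t$ as an arc from $s-1$ to $t$ in a multigraph on $\{0,\dots,T\}$. Scalar arrays with zero block sums are exactly its circulations. The projection of a unit vector onto the circulations is that vector minus the unit electrical flow between the ends of its arc. This flow is acyclic, so it decomposes into paths of at most $T$ arcs and has $\ell_1$-norm at most $T$. The projection is symmetric, so its absolute row sums are at most $T+1$. The matrix $\Pi$ is its tensor product with the centering matrix on $\mathbb R^b$, and hence has absolute row sums at most $2(T+1)$.

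Now minimize $Q$, viewed as a linear function of $yy^\top$, over positive semidefinite matrices with range in $\mathcal Y$ and diagonal entries at most $4T^2$. The matrix $y^\circ y^{\circ\top}$ is feasible. Solve this program and factor its solution as $\sum_jg_jg_j^\top$ with $g_j\in\mathcal Y$, to sufficient precision. Put $g=\sum_j\pm g_j$, with four-wise independent uniform signs from a sample space of polynomial size. Then $\mathbb E\,Q(g)\le-\theta W/2$, and every coordinate of $g$ has fourth moment $O(1)$.

Clip each coordinate of $g$ to $[-\kappa,\kappa]$, where $\kappa\ge1$, and apply $\Pi$. The result $y'$ lies in $\mathcal Y$ and satisfies $\|y'\|_\infty=O(\kappa)$. Clipping changes a number $x$ by at most $x^2/\kappa$. Since $\Pi g=g$, every coordinate of $y'-g$ has root mean square $O(1/\kappa)$. Hence, for a large constant $\kappa$,
$$\mathbb E\,Q(y')\le-\theta W/2+O(W/\kappa)\le-\theta W/4.$$
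Choose an outcome with $Q(y')\le-\theta W/4$, and negate it if necessary so that $\Lambda(y')\le0$. Scaling by a small constant gives (6).

*Step 4: rounding.* Each segment draws a *target* building, with probabilities within $1/n$ of the entries of $p+y_l$. We make these draws pairwise independent, using a sample space of polynomial size. We then process the blocks in order and give each segment one hall for its whole duration.

Suppose that $N>0$ segments start in block $t$. They must share the $N$ halls just vacated, or all $n$ halls if $t=1$. By Step 2, $N>C$. If a building is targeted by more of these segments than it has free halls, order those segments cyclically and evict a uniformly random run whose length is the surplus. The evicted segments receive the halls left over elsewhere.

Let $\rho_t$ be the largest eviction probability among segments starting in blocks $1,\dots,t$, and set $\rho_0=0$. For $t>1$, the vectors $p+y_l$ have the same sum over the starting segments as over the ending ones. By pairwise independence, their two vectors of target counts differ by $O(\sqrt N)$ in expected $\ell_1$-norm. For $t=1$, the same bound holds for the difference between the target counts and $np$. In expectation, at most $N\rho_{t-1}$ ending segments missed their targets. The expected total surplus is therefore at most $N\rho_{t-1}+O(\sqrt N)$.

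By Chebyshev's inequality, with probability $1-O(1/N)$ every building is targeted by at least $Np_{\min}/4$ starting segments. On this event, given the targets and all earlier choices, a segment is evicted with probability at most the total surplus divided by $Np_{\min}/4$. Thus $\rho_t=O(\rho_{t-1}+C^{-1/2})$. Since $T$ is fixed, $\rho_T=O(C^{-1/2})$.

Unreleased links cost nothing, and released links cost $O(\sqrt\gamma\,W)$. The ends of a loose pair lie on different segments, so their targets are independent. By (6), the expected total cost is at most
$$\Phi(y)+O\big(\sqrt\gamma+C^{-1/2}\big)W\le\Big(\mu-\zeta_1+O\big(\sqrt\gamma+C^{-1/2}\big)\Big)W.$$
For small $\gamma$ and large $C$, this is at most $(\mu-\zeta_1/2)\,\mathrm{OPT}$. There are at most $bT$ eviction choices, each with at most $n$ outcomes. We can therefore enumerate all random choices in polynomial time. This proves the claim for bounded $T$.

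For the QAP with flows $f_{ij}$, use the two-block construction of Raviv (2026). Give the pair formed by lecture $i$ of the first block and lecture $j$ of the second the weight $f_{ij}$, plus a large constant when $i=j$. Choose this constant larger than $\mu$ times every QAP value. Every $\mu$-approximate assignment then arranges both blocks identically, and its cost is the QAP value of that arrangement. (Raviv's proof also shifts the distances by 1, which need not preserve ratios. No shift is needed here, because distinct halls are already at distance at least 1.) ∎

The separation can be large. Take two equal buildings at distance $\Delta\ge2$, so that $\mu=(\Delta+1)/2$. A QAP solution that cuts a fraction $x$ of the flow costs $1+(\Delta-1)x$ per unit of flow. For each fixed $\delta>0$, if some bisection cuts a fraction $x$, then one cutting at most $O(\sqrt x)+\delta$ can be found in polynomial time (Raghavendra and Tan, 2012, Theorem 1.2). With $\delta=1/\Delta$, this gives the QAP a ratio of
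$$\max_{0\le x\le1}\frac{2+O(\Delta\sqrt x)}{1+(\Delta-1)x}=O(\sqrt\Delta).$$

## 4. Conclusions and future research

For identical halls and common time blocks, the approximation threshold on each plan of Section 2 is its mean distance, unless P = NP. In the worst case, an efficient algorithm can decide which students keep their hall, but it cannot place the others substantially better than at random. This difficulty comes from the length of the timetable. Both the QAP and timetables with a fixed number of blocks admit strictly better ratios on the same plan.

The hard instances fill every hall in every block and use polynomially many blocks, so they do not conflict with the good computational results of Raviv (2026) on daily instances. Two questions remain. The first is the exact threshold for a fixed number of blocks, and whether it tends to $\mu$ as that number grows. The second is the threshold when buildings have different internal distances, where even the choice of building for a self-contained group of students affects the cost.
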